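# Minimum Age of Information with Limited Interleaving of Multi-Packet Status Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monitoring system is considered in which $K$ devices send multi-packet status updates of non-uniform sizes over $M$ lossy channels, and at most $B$ updates may be in progress at a time. The objective is the weighted average age of information (AoI). A recursion is introduced that determines the minimum AoI of every instance within a factor $O(1/\lambda_{\min})$, where $\lambda_{\min}$ is the least packet success probability. A polynomial-time policy attains this factor. The implied constant is large, but it does not depend on $K$, $M$, $B$, the sizes, or the weights. For arbitrary success probabilities, it is then shown that a number of additional buffers depending only on $\varepsilon$ and $M$ brings the minimum AoI within an additive $\varepsilon\bar A_B^*/\lambda_{\min}$ of the unconstrained optimum, where $\bar A_B^*$ is the optimum with $B$ buffers. For equal weights and fixed $M$, the worst-case price of the buffer limit is $\Theta(K^{1/(B2^B)})$. It passes from unbounded to $1+o(1)$ at $B=\log_2\log_2K-\log_2\log_2\log_2K$.

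**Index Terms:** Internet of things, age of information, scheduling, non-uniform update sizes, approximation algorithms.

## I. Introduction

Real-time monitoring in the Internet of Things (IoT) depends on fresh data, and freshness is commonly measured by the age of information (AoI) [1]. When updates consist of many packets, a long update can delay many short ones. Interleaving packets of different devices removes this delay, but each interrupted update must be stored and tracked. A constrained receiver may have room for very few partial updates [2].

Scheduling for AoI has been studied under two opposite assumptions on interleaving. The work in [3] gives constant-factor policies for single-packet updates, where the issue does not arise. Zhou and Saad [4] introduce non-uniform update sizes with unrestricted interleaving and restarts. They prove a threshold property and propose a heuristic for the resulting exponentially large Markov decision process (MDP). The authors in [5] obtain a factor-3 policy on one channel, again with unrestricted interleaving, and observe numerically that forbidding it can be costly. The works in [6] and [7] forbid interleaving and propose single-channel index heuristics without approximation guarantees. The frame-based multi-transmitter policies in [8] have ratios that contain an instance-dependent term. Outside AoI, constant-factor algorithms are known for data broadcast with non-uniform message lengths, without preemption [9] and with it [10]. The authors in [11] determine the price of limiting the preemptions per job in deadline scheduling.

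These results do not say how the minimum AoI depends on the amount of interleaving. The usual square-root lower bound ignores blocking and can be arbitrarily far from the constrained optimum. To our knowledge, no size-independent approximation guarantee was known even for multi-channel AoI scheduling without interleaving.

This paper characterizes the minimum AoI for *each instance and each interleaving limit $B$*. The results are as follows.

- A recursion gives the optimum within a factor $O(1/\lambda_{\min})$, uniformly in all other parameters, and a polynomial-time policy attains this factor (Theorem 1).
- For fixed $M$, a simple stack policy has the same order of performance (Theorem 2). With equal weights, the worst-case price of the limit is $\Theta(K^{1/(B2^B)})$ (Theorem 3).
- For fixed $M$, a bounded number of extra buffers makes the excess over the *true adaptive optimum* an arbitrarily small fraction of the stack policy's guarantee (Theorem 4). This is an existence result, valid for all weights and success probabilities.

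Section II presents the model. Section III gives the general characterization, Section IV the stack policy, and Section V the near-optimality result. Section VI concludes. The longer proofs are in the appendices.

## II. System Model and Problem Formulation

### A. Monitoring Model

Slot $t=0,1,\dots$ is the interval $[t,t+1)$. In each slot, at most $M$ of the $K$ devices send one packet each. A packet of device $k$ is received with probability $\lambda_k\in(0,1]$, independently of everything else, and feedback is immediate. An update of device $k$ has $L_k\ge2$ packets.

An update is generated at the start of the slot of its first transmission. It is *open* until it is delivered by its $L_k$-th success or is discarded. Discarding is free, and each device has at most one open update. A *$B$-buffer policy* is a causal, possibly randomized policy with at most $B\ge1$ open updates at any time.

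The case $B=K$ is the model of [4], with uncapped ages and general weights. The case $B=M$ forbids interleaving: a device keeps a channel until it delivers or discards its update.

### B. Age of Information Model

Let $A_k(u)$ be $u$ minus the generation time of the newest delivered update of device $k$, with $A_k(u)=u$ before the first delivery. Given weights $w_k>0$, put
$$s_k=L_k/\lambda_k,\qquad W=\sum_kw_k,\qquad Z=\sum_k\sqrt{w_ks_k}.$$
We call $s_k$ the *size* of device $k$ and assume $s_1\ge\dots\ge s_K$. The number $\nu$ of transmissions that an update needs satisfies $\mathbb E\nu=s_k$ and $\mathbb E[\nu(\nu+1)]=L_k(L_k+1)/\lambda_k^2\le2s_k^2$.

For an interval $I$ starting at $\sigma$, the *local age* is $A_k^I(u)=\min\{A_k(u),u-\sigma\}$, and the *local cost* is $C(I)=\int_I\sum_kw_kA_k^I$. The local costs of disjoint subintervals of $I$ sum to at most $C(I)$.

Suppose $N_k$ updates of device $k$ are generated and delivered within $I$. They split $I$ into at most $N_k+1$ pieces on which $A_k^I$ has slope one. Hence
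$$C(I)\ge\sum_k\frac{w_k|I|^2}{2(N_k+1)}.\tag{1}$$

### C. Problem Formulation

The cost of a policy $\pi$ is
$$\bar A^\pi=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\sum_kw_kA_k(u)\,du.$$
Let $\bar A_B^*$ be its infimum over $B$-buffer policies, and let $\bar A^*=\bar A_K^*$. Sampling ages at slot boundaries, as in [4], lowers every cost by $W/2$. This changes ratios by a factor of at most $4/3$ and leaves differences unchanged.

On $[0,T]$ we have $\sum_ks_k\mathbb EN_k\le MT$. Together with (1), Jensen's inequality and the Cauchy–Schwarz inequality give the known square-root bound [3], [5]:
$$\bar A^*\ge Z^2/(2M).\tag{2}$$

## III. Characterization of the Minimum AoI

We define a quantity $F_b(t)$ that estimates the cost per slot in a window of length $t$ with $b$ available buffers. It groups devices by size, as in size-interval task assignment [12].

**Definition 1.** For $b\ge1$, a *$b$-allocation* consists of integers $1\le n_1\le\dots\le n_K\le\min\{M,b\}$ and loads $y_k\ge0$, such that each *group* $\{k:n_k=n\}$ has total load at most one. Set $F_0(t)=Wt$ and
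$$F_b(t)=\min_{b\text{-allocations}}\ \sum_k\left[\frac{w_k}{1/t+y_k/s_k}+\frac{y_k\,F_{b-n_k}(s_k)}{32\,n_k^2}\right].\tag{3}$$
Write $F_B=F_B(\infty)$, with $1/\infty=0$.

The first term in (3), the *age term*, is the cost of serving device $k$ a fraction $y_k$ of the time. The second, the *blocking term*, pays for periods of length $s_k$ in which $n_k$ buffers are occupied. By monotonicity and compactness, $F_B(t)\to F_B$ as $t\to\infty$.

**Lemma 1.** The function $F_b(t)$ is nondecreasing in $t$ and nonincreasing in $b$, and $F_b(t)/t$ is nonincreasing in $t$. If $t<\infty$ and $F_{b-n}(t)\ge4F_b(t)$ for some $1\le n\le b$, then
$$F_{b-N}(t)\ge8^{\lfloor\log_2(N/n)\rfloor}F_{b-n}(t)\qquad\text{for }n\le N\le b.\tag{4}$$

*Proof:* See Appendix A.

Next, we turn (3) into a policy. A *window* is a sequence of $t$ equally spaced slots, where $t$ is a power of four or infinity. Its *nodes* are its aligned blocks of $4^i$ slots, $i\ge0$, so each node longer than one slot has four children. Every fourth slot of a window is *reserved*. Let $m_k$ be the power of four with $4s_k\le m_k<16s_k$, and let $\beta=2^{-12}$.

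**Algorithm 1:** $\mathrm{Plan}(b,t)$

1. If $b=0$, idle. Otherwise, take a $b$-allocation whose value in (3) is at most $2F_b(t)$.
2. Process the devices with $m_k<t$ in the order $k=1,\dots,K$. Consider each node $J$ of length $m_k$ that is a first or second child and is not contained in a closed node. Independently with probability $\beta y_k$, make $J$ a *box* of device $k$.
3. If the new box $J$ is now covered by $n_k$ boxes of this invocation, including itself, *close* $J$. Run $\mathrm{Plan}(b-n_k,m_k/4)$ on its reserved slots.
4. In each box, the device sends one fresh update using the unreserved slots. It discards the update if the box ends first.

**Theorem 1.** There is an absolute constant $C_0$ such that, for every instance and all $M,B\ge1$, the policy $\pi=\mathrm{Plan}(B,\infty)$ is a $B$-buffer policy and
$$\frac{\lambda_{\min}}{160}F_B\le\bar A_B^*\le\bar A^\pi\le C_0F_B.$$
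Its preprocessing and its decision in each slot take time polynomial in $B$ and the input length.

*Proof:* See Appendix B for the lower bound and Appendix C for the rest.

The lower bound holds on every sample path, so it also covers schedulers that know future channel outcomes. The constant $C_0$ produced by the proof is very large, and we have not optimized it.

The guarantee extends to the random arrivals of [4, Sec. V], where samples reach device $k$ with probability $\rho_k>0$ per slot. Sending the newest stored sample in each box adds at most $\sum_kw_k/\rho_k$ to the cost, since the schedule is independent of the arrivals. Conversely, every $B$-buffer policy in that model costs at least $\max\{\bar A_B^*,\sum_kw_k/(2\rho_k)\}$. The ratio therefore remains $O(1/\lambda_{\min})$.

## IV. Low-Complexity Solution for a Fixed Number of Channels

### A. Stack Policy

For fixed $M$, the minimization in (3) can be avoided. Define $H_0(t)=\max\{Z^2,Wt\}$ and, for $b\ge1$,
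$$h_{k,b}=\sqrt{w_ks_kH_{b-1}(s_k)},\qquad H_b(t)=\max\Big\{Z^2,\ \sum_k\min\{w_kt,h_{k,b}\}\Big\}.\tag{5}$$
Write $H_B=H_B(\infty)$ and $h_{k,0}=\infty$.

**Algorithm 2:** $\mathrm{Serve}(k,b)$

Repeat the following *round* until one fresh update of device $k$ is delivered.

1. Select at most one device $j$ with $h_{j,b}<w_js_k$, choosing each with probability $r_j=w_j/(4h_{j,b})$. If $j$ is selected, run $\mathrm{Serve}(j,b-1)$.
2. Send one packet of device $k$.

The *stack policy* repeats such rounds forever with $b=B$, with every device selectable, and with an idle slot in place of step 2.

**Theorem 2.** The stack policy uses one channel and at most $B$ buffers, and it never discards an update. It satisfies $\mathbb EC([0,T])\le10H_BT$ for every integer $T$. The duration of each call of device $k$ has second moment at most $5s_k^2$. Moreover,
$$H_B\le25M^3F_B\le4000M^3\bar A_B^*/\lambda_{\min}.\tag{6}$$

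*Proof:* See Appendix D.

From (5), we also have
$$H_{B+1}\le Z\sqrt{H_B}.\tag{7}$$
Thus $H_B\to Z^2$ as $B\to\infty$, and $\bar A^*\le10Z^2$.

### B. The Price of Limited Interleaving

Let $\Pi(K,M,B)$ be the supremum of $\bar A_B^*/\bar A^*$ over instances with at most $K$ devices and equal weights. Sizes and success probabilities are unrestricted.

**Theorem 3.** There is an absolute constant $c_0>0$ such that, for all $K,M,B\ge1$,
$$c_0M^{-3}K^{1/(B2^B)}\le\Pi(K,M,B)\le20M\,K^{1/(B2^B)}.$$

*Proof:* See Appendix E.

For fixed $M$, the prices of having one, two and three buffers are therefore of order $K^{1/2}$, $K^{1/8}$ and $K^{1/24}$.

## V. Near-Optimality with Few Additional Buffers

The results so far lose constant factors. The next theorem compares directly with the unconstrained optimum, by transforming an arbitrary adaptive policy into one with few open updates.

**Theorem 4.** For every $M\ge1$ and $\varepsilon\in(0,1)$ there is an integer $c=c(\varepsilon,M)$ such that, for every instance with $M$ channels and every $B\ge1$,
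$$\bar A_{B+c}^*\le\bar A^*+\varepsilon\min\{H_B,\ \bar A_B^*/\lambda_{\min}\}.$$

*Proof:* See Appendix F.

**Corollary 1.** Fix $M$, and let $B^*(K)=\log_2\log_2K-\log_2\log_2\log_2K$. Let $K\to\infty$ with $B=B(K)\ge1$. Then $\Pi(K,M,B)\to1$ if $B-B^*(K)\to+\infty$, and $\Pi(K,M,B)\to\infty$ if $B-B^*(K)\to-\infty$.

*Proof:* In the second case $B2^B/\log K\to0$, and Theorem 3 applies. In the first case, fix $\varepsilon$ and put $b=B-c(\varepsilon,M)$. Then $b2^b/\log K\to\infty$. By (11) in Appendix E and by (2), $H_b\le2Z^2\le4M\bar A^*$ for large $K$. Theorem 4 then gives $\Pi\le1+4M\varepsilon$. ∎

Thus, for fixed $M$ and uncapped ages, the equal-weight MDP of [4] has near-optimal policies that never hold more than about $\log_2\log_2K$ partial updates.

## VI. Conclusion

We have characterized the minimum AoI under any interleaving limit within a factor $O(1/\lambda_{\min})$, for any number of channels, and given a polynomial-time policy that attains this factor. For fixed $M$, we have shown that boundedly many extra buffers turn the constant-factor guarantee into near-optimality. With equal weights, we have also located the threshold at which the limit stops mattering. It remains open whether an approximation ratio independent of $\lambda_{\min}$ is possible, and whether $c$ in Theorem 4 can be made independent of $M$.

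## Appendix A: Proof of Lemma 1

The statements about $t$ hold term by term in (3). Monotonicity in $b$ follows by induction, starting from $F_1\le F_0$, which is obtained with $y=0$.

Let $2\le2n\le b$ and take an optimal $b$-allocation. Put $n_k'=\lceil n_k/2\rceil$. Put $y_k'=y_k/2$ if $s_k\le t$, and $y_k'=0$ otherwise. This is a $(b-n)$-allocation, and every age term at most doubles.

If $n_k'>n$, then $n+n_k'\le n_k\le2n_k'$, so the blocking term also at most doubles. The remaining blocking terms total at most $F_{b-2n}(t)\sum_{g\ge1}1/(32g^2)$. Hence
$$F_{b-n}(t)\le2F_b(t)+F_{b-2n}(t)/16.$$
If $F_{b-n}(t)\ge4F_b(t)$, this gives $F_{b-2n}(t)\ge8F_{b-n}(t)$, and the hypothesis passes from $n$ to $2n$. Iteration and monotonicity in $b$ prove (4). ∎

## Appendix B: Proof of the Lower Bound in Theorem 1

Fix a sample path and stretch time by $1/\lambda_{\min}$, which multiplies the average age by the same factor. The *lifetime* of a delivered update is the interval from its generation to its delivery. After stretching, each lifetime of device $k$ has length at least $s_k$. Also, $\sum_ks_kN_k\le M|I|$ for every interval $I$, where $N_k$ counts the lifetimes of device $k$ inside $I$.

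Call $I$ *$b$-limited* if no point lies in more than $b$ of the lifetimes contained in $I$. We prove by induction on $b$ that such an interval, of length $t$, satisfies
$$F_b(t)\le\Phi:=160\,C(I)/t.$$
Taking $I=[0,T]$ and $T\to\infty$ then gives the lower bound. The case $b=0$ follows from (1).

Let $b\ge1$, and consider only lifetimes contained in $I$. A subinterval properly contained in $d\ge1$ of them is $(b-d)$-limited. For disjoint such subintervals $I_i$ with counts $d_i$, the induction hypothesis gives
$$\sum_i|I_i|\,F_{b-d_i}(|I_i|)\le t\Phi.\tag{8}$$

Put $z_k=s_kN_k/t\le1$ and $Y_k=\sum_{j\le k}z_j$, so that $Y_K\le\min\{M,b\}$. Then
$$y_k=z_k/32,\qquad n_k=\max\{1,\lceil Y_k/16\rceil\}$$
is a $b$-allocation. We claim that every group $n$ satisfies
$$\sum_{k:n_k=n}y_kF_{b-n}(s_k)\le4F_b(t)+5\Phi.\tag{9}$$
Note that $y_k>0$ implies $s_k\le t$, and hence $F_b(s_k)\le F_b(t)$.

*Case $n=1$.* Devices with $F_{b-1}(s_k)<4F_b(t)$ contribute at most $4F_b(t)$. In each lifetime of any other device $k$ in the group, choose a dyadic interval of length $\ell\in(s_k/4,s_k/2]$, called its *core*.

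List the cores by nonincreasing length. The *rank* of a core is one plus the number of earlier cores that contain it. Cores of equal rank are disjoint, and a core of rank $r$ is properly contained in at least $r$ lifetimes. By Lemma 1,
$$\ell F_{b-r}(\ell)\ge\frac{s_kF_{b-r}(s_k)}{16}\ge\frac{r^3s_kF_{b-1}(s_k)}{128}.$$
Applying (8) to each rank shows that, over these devices,
$$\sum_kN_ks_kF_{b-1}(s_k)\le128\,t\Phi\sum_{r\ge1}r^{-3}\le160\,t\Phi.$$
Dividing by $32t$ proves (9).

*Case $n\ge2$.* Let $k$ be the first device of the group, and put $s=s_k$. Then $z_k>0$ and $Y_k>16(n-1)\ge8n$. We may assume $F_{b-n}(s)\ge4F_b(t)$, since otherwise (9) is immediate.

Cut $I$ into tiles $I_i$ of length $s/4$, dropping any remainder. Let $d_i$ count the lifetimes of devices $j\le k$ that contain $I_i$. Each such lifetime contains tiles of total length at least $s_j/2$. Thus $\sum_i|I_i|d_i\ge4nt$, and the tiles with $d_i\ge n$ account for at least $3nt$ of this sum.

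For those tiles, Lemma 1 gives $F_{b-d_i}(s/4)\ge d_iF_{b-n}(s)/(8n)$. By (8), $F_{b-n}(s)\le8\Phi/3$. This proves (9), because $s$ is the largest size in the group.

Finally, by (1), the age terms of the allocation total at most $64C(I)/t=2\Phi/5$. Combining this with (9),
$$F_b(t)\le\tfrac25\Phi+\tfrac1{16}\big(4F_b(t)+5\Phi\big).$$
Since $2/5+5/16<3/4$, we obtain $F_b(t)\le\Phi$. ∎

## Appendix C: Proof of the Upper Bound in Theorem 1

*Feasibility.* Since $n_k$ is nondecreasing, a node outside the closed nodes is covered by fewer than $n_k$ boxes just before device $k$ is processed. So at most $\min\{M,b\}$ boxes of one invocation overlap.

A nested invocation uses only reserved slots and the remaining $b-n_k$ buffers. It serves only devices with shorter boxes, and those devices have no outer box meeting the closed node. All constraints therefore hold.

*Closing probabilities.* Toss a coin for every device $k$ at every node of length $m_k$, whether or not it is used. Among independent events of total probability at most $\mu$, at least $i$ occur with probability at most $\mu^i/i!$. Hence a given slot lies in a node closed by device $k$, with $n_k=n$, with probability at most
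$$\beta y_k\frac{(\beta n)^{n-1}}{(n-1)!}\le y_k(e\beta)^n.\tag{10}$$

Call a node *live* if it is not contained in a closed node. Condition on the coins at a live node $I$ and at its ancestors. Let $n$ be the group of the last box covering $I$, with $n=1$ if there is none. Then at most $n-1$ boxes cover $I$.

For group $n+i-1$ to close a node containing a given slot of $I$, at least $i$ new boxes from groups $n,\dots,n+i-1$ must cover that slot. So the slot ends up in a closed node with conditional probability at most $\sum_{i\ge1}(e\beta)^i\le1/4$.

*Empty nodes.* Identify each slot of a nested invocation with the outer node of length four that contains it. A box is *successful* if its update is delivered. By Markov's inequality, this has probability at least $2/3$, independently over boxes.

A node is *empty for $k$* if it contains no successful box of device $k$, nested boxes included. Let $T=t$ for finite $t$. For $t=\infty$, let $T$ be a large power of four, and count only nodes within the first $T$ slots. Let $S_k$ be the sum of the squared lengths of the nodes empty for $k$.

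We prove by induction on $b$ that
$$\mathbb E\sum_kw_kS_k\le\kappa TF_b(t)$$
for an absolute constant $\kappa$. For $b=0$, this follows from $S_k\le4t^2/3$.

For $b\ge1$, put $\tau_k=1/(1/t+y_k/s_k)$. Let $R_k$ be the least power of four that is at least $4m_k/y_k$, with $R_k=\infty$ if $y_k=0$. Then $\min\{t,R_k\}\le512\tau_k$. There are three kinds of nodes.

1. *Nodes shorter than $R_k$.* They contribute $O(T\tau_k)$ to $S_k$.

2. *Live nodes of length $4^iR_k$, $i\ge0$.* Descend $i$ levels from such a node through third and fourth children only. This reaches $2^i$ live nodes of length $R_k$ with conditionally independent subtrees.

   Each of them contains at least $2/y_k$ first or second children of length $m_k$. With probability at least $1/2$, at least half of these lie outside closed nodes when device $k$ is processed. So each of the $2^i$ nodes is nonempty with probability at least $p_0=(1-e^{-2\beta/3})/2$.

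   These nodes exist only if $R_k\le t$. Their expected contribution to $S_k$ is at most
   $$TR_k\sum_{i\ge0}4^i(1-p_0)^{2^i}=O(T\tau_k).$$

3. *Nodes of length at least four inside a node closed by device $j$.* By induction and Lemma 1, their expected weighted contribution, summed over all devices, is at most
   $$16\kappa\,(m_j/4)\,F_{b-n_j}(m_j/4)\le16\kappa\,m_jF_{b-n_j}(s_j)$$
   per closed node.

Using (10), we obtain, for an absolute constant $C_1\ge1$,
$$\mathbb E\sum_kw_kS_k\le T\sum_k\big[C_1w_k\tau_k+16\kappa(e\beta)^{n_k}y_kF_{b-n_k}(s_k)\big].$$
We have $16(e\beta)^n\le1/(64n^2)$ for all $n\ge1$. With $\kappa=2C_1$, the right side is therefore at most $\kappa T/2$ times the value of the allocation. That value is at most $2F_b(t)$, which completes the induction.

*From empty nodes to age.* If $A_k(u)>2$, take the largest $i$ with $A_k(u)>2\cdot4^i$. The node of length $4^i$ preceding the one that contains $u$ is empty, and $A_k(u)\le8\cdot4^i$. All unit nodes are empty, so
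$$\int_0^TA_k\le2T+8S_k\le10S_k.$$
Rounding arbitrary horizons up to powers of four gives $C_0=40\kappa$.

*Computation.* Only the values $t\in\{s_k\}\cup\{m_k/4\}\cup\{\infty\}$ are needed. For a fixed group, (3) is a separable convex program with one budget constraint, solvable by bisection on its multiplier. Groups are intervals of indices, so dynamic programming finds the best partition.

Solve each program to relative accuracy $1/(2B)$. The accumulated factor is at most $(1+1/(2B))^B<2$. At run time, a node's coins are tossed when it begins, and only the nodes containing the current slot are stored. ∎

## Appendix D: Proof of Theorem 2

Since $h_{j,b}\ge Z\sqrt{w_js_j}\ge w_js_j$, a device $j$ selectable in $\mathrm{Serve}(k,b)$ has $s_j<s_k$. The same inequality gives $\sum_jr_js_j\le1/4$. Thus the policy is well defined, no device appears twice on the stack, and the depth is at most $B$. Set $r_j=0$ for devices that cannot be selected.

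We show by induction on $b$ that $\mathrm{Serve}(k,b)$ has mean duration at most $4s_k/3$, second moment at most $5s_k^2$, and expected local cost at most $10s_kH_b(s_k)$.

The rounds are i.i.d. and independent of their number $\nu$. A round has mean length at most $1+\frac43\sum_jr_js_j\le\frac43$. Its variance is at most $5\sum_jr_js_j^2\le\frac54s_k$. The two moment bounds follow, because $2(4/3)^2+5/4<5$.

Let $D_{j,i}$ be the time up to the end of round $i$, measured from the start of the latest round $\le i$ that selected $j$. If there is no such round, measure from the start of the call. Wald's identity for the rounds in reverse order gives $\mathbb ED_{j,i}\le\frac43\min\{i,1/r_j\}$.

During the nested call of round $i$, the local age of $j$ is at most $D_{j,i-1}$ plus its age local to that nested call. The nested call is independent of $D_{j,i-1}$ and occupies at most $1/3$ of a slot in expectation. In the last slot of the round, the local age is at most $D_{j,i}$. So round $i$ has expected cost at most
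$$\frac{16}9\sum_jw_j\min\{i,1/r_j\}+10\sum_{j:r_j>0}r_js_jH_{b-1}(s_j).$$

A selectable device contributes at most $(64/9+10/4)h_{j,b}\le10h_{j,b}$ per round. Any other device contributes at most $\frac{16}9w_j\mathbb E[\nu(\nu+1)/2]\le10w_js_k^2$ in total. This completes the induction.

By the same calculation, each outermost round has expected cost at most $10H_B$. The first $T$ such rounds cover $[0,T]$, which proves the cost bound.

For (6), consider one summand of (3). If $y_k/s_k\le1/t$, it is at least $w_kt/2$. Otherwise it is at least $w_ks_k/(2y_k)+y_kF_{b-1}(s_k)/(32M^2)$. Hence
$$\sum_k\min\big\{w_kt,\sqrt{w_ks_kF_{b-1}(s_k)}\big\}\le4MF_b(t).$$
It follows by induction that $H_b(t)\le25M^2\max\{F_b(t),Z^2\}$, since the sum in (5) is then at most $5M(4MF_b(t)+Z^2)$. Finally, $\sum_ky_k\le M$ implies $F_B\ge Z^2/M$. Theorem 1 now gives (6). ∎

## Appendix E: Proof of Theorem 3

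Take $w_k=1$. Put $x_k=\sqrt{s_k}/Z$, $f_b(u)=H_b(Z^2u)/Z^2$ and $K_b=K^{2^{-b}}$. We claim that
$$f_b(u)\le\max\{1,(K_bu)^{1/(b+1)}\}.$$
This holds for $b=0$. If it holds for $b-1$, the $k$-th normalized summand in (5) is at most
$$x_k\max\big\{1,\min\{u/x_k,(K_bx_k)^{1/b}\}\big\}.$$
Bounding the minimum by the geometric mean with weights $1/(b+1)$ and $b/(b+1)$, and using $\sum_kx_k=1$, proves the claim. Taking $u=\infty$ in the same summand bound and using $x_k\le1$ gives
$$H_B\le K^{1/(B2^B)}Z^2.\tag{11}$$
Theorem 2 and (2) now give the upper bound.

For the lower bound, let $R=\lfloor(K/2)^{1/(B2^B)}\rfloor$. If $R<2$, then $K^{1/(B2^B)}<3$ and the bound follows from $\Pi\ge1$. Otherwise $R\ge K^{1/(B2^B)}/3$.

Use reliable links and levels $i=0,\dots,B$. Level $i$ has $q_i=R^{i2^i}$ devices of size $\ell_i=(z2^{-i}/q_i)^2$, where $z=2^{B+1}q_B$. The sizes are integers of at least four. There are at most $2q_B\le K$ devices, and $Z<2z$.

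Put $P_i=4^{-i-1}R^{2^i}z^2$ and $\ell_{-1}=\infty$. Direct calculation gives
$$q_i\ell_{i-1}\ge P_i,\qquad q_i\sqrt{\ell_iP_{i+1}}=P_i.$$
Keeping only level $i$ in (5), downward induction from $i=B$ yields $H_{B-i}(\ell_{i-1})\ge P_i$. Thus $H_B\ge RZ^2/16$. The result follows from (6) and $\bar A^*\le10Z^2$. ∎

## Appendix F: Proof of Theorem 4

By (6) and a rescaling of $\varepsilon$, it suffices to attain cost $\bar A^*+O(\varepsilon)H_B$. Implied constants depend only on $M$ unless stated otherwise.

Scale the weights so that $Z=1$. Then $H_B\ge1$ and $\bar A^*\le10$. Put $x_k=\sqrt{w_ks_k}$, so that $\sum_kx_k=1$. Let
$$p=\lceil1/\varepsilon\rceil+2,\qquad\eta=\varepsilon^4,\qquad\delta=\varepsilon^2/\Lambda^2,$$
where $\Lambda\ge8p$ and an integer $Q$ are chosen in Step 3, depending only on $\varepsilon$ and $M$.

Call device $k$ *heavy* if $x_k>\delta$, and *light* otherwise. Such splits are standard in approximation schemes, for example [13]. There are at most $1/\delta$ heavy devices, and $\sum_{\rm light}w_ks_k\le\delta$. We first build a policy for a large finite horizon $T$.

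**Step 1: Simulation.** Take an unconstrained policy $\pi$ with $\bar A^\pi\le\bar A^*+\varepsilon$. After every $p-2$ of its slots, with a uniformly random phase, insert one *spare* slot and one *backup* slot. Heavy devices follow $\pi$. Transmissions of light devices are only simulated, using independent coins. Assign the transmissions of each slot to distinct channels by a fixed rule.

Let $\tilde A_k$ be the age in this run of $\pi$, measured in real time. The age integral is the area of the set of pairs $(u',u)$ with $u'$ between the current timestamp and $u$. Before the insertions, this set is a union of unit squares and diagonal half-squares.

The insertions stretch slot $v$ to a length $d_v\in\{1,3\}$, independently of the run, and $\mathbb E[d_vd_{v'}]\le1+8/(p-2)$. Therefore, for large $T$,
$$\mathbb E\int_0^T\sum_kw_k\tilde A_k\le(\bar A^*+O(\varepsilon))T.\tag{12}$$

**Step 2: Requests.** In each simulated light update, mark one of its $L_k$ packets uniformly and independently. When the marked packet succeeds, the device issues a *request* on that channel at the end of the slot. Every delivered simulated update contains a request. Hence the time since the last request, or since time $0$, is at most $\tilde A_k$.

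A request has *size* $s_k$, and its *term* consists of the next $\Delta_k=\lceil\Lambda s_k\rceil$ slots. Its *work* is the number of trials needed for $L_k$ successes in its own independent outcome sequence. It is handled as follows.

- It is *skipped* if it is issued during the term of an earlier unskipped request of the same device.
- Otherwise, it is *blocked* if more than $Q$ terms contain the slot that triggered it. The terms of all requests are counted.
- Otherwise, it joins the queue of its channel.

Outside backup slots, each channel not used by a heavy device serves a queued request of least size. A request leaves as *completed* when its work is done, or as *late* when its term ends first. Blocked and late requests are *lost*. At most $Q+M$ requests are ever queued together, as one sees by considering the latest of them.

**Step 3: Few requests are lost.** We choose $\Lambda$ and $Q$ so that
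$$\mathbb E[\text{total size of lost requests issued by time }T]\le\eta^2T.\tag{13}$$
A simulated transmission generates expected size $s_k\lambda_k/L_k=1$. So the expected total size of all requests issued by time $T$ is at most $MT$.

*Blocked requests.* Let $N(g)$ count the terms containing slot $g$. Then $\sum_{g<T}\mathbb EN(g)\le2\Lambda MT$.

Condition on the run and the phase. Marks of different updates are independent, so a given success in slot $g$ is marked and finds $N(g)>Q$ with probability at most $\Pr[N(g)>Q\mid\text{run, phase}]/L_k$. This conditional probability depends on the run only before slot $g$. The expected blocked size is therefore at most
$$M\sum_{g<T}\Pr[N(g)>Q]\le2\Lambda M^2T/Q.$$

*Late requests.* Fix a channel, an interval $I$ of slots and a threshold $z$, and consider only light devices of size at most $z$. Let $X(I,z)$ be the work of all their requests triggered on this channel in $I$, minus the number of their simulated transmissions there. Then
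$$\mathbb EX(I,z)^2\le3\,\mathbb E\sum_{\text{these transmissions}}s_k.\tag{14}$$

To see this, condition on the run and the phase. The work is then a sum of independent contributions, one per update. Its mean is $\sum_{\rm successes}1/\lambda_k$, and its variance is at most $\sum_{\rm successes}2s_k^2/L_k$, which has expectation $2\,\mathbb E\sum_{\rm transmissions}s_k$. The conditional mean minus the number of transmissions is a martingale sum, with variance at most $1/\lambda_k\le s_k$ per transmission. This proves (14).

Now consider a late request of size $s$. Take the longest stretch of slots, ending where its term ends, in which the queue always holds a request of size at most $s$. Add the preceding slot, and call the result $I$.

Every request of size at most $s$ served in the stretch was triggered in $I$. Such requests were served in all spare slots of the stretch and in all its slots with a simulated light transmission on this channel. Thus $|I|\ge\Lambda s$, and $X(I,z)\ge|I|/p-2$ for every $z\ge s$.

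Choose a power of two $d$ with $|I|/(8p)<d\le|I|/(4p)$, so that $d>2$. Put $z_d=8pd/\Lambda\ge s$. Round the endpoints of $I$ outward to multiples of $d$, obtaining $I'$. Then $|I'|\le9pd$ and
$$X:=X(I',z_d)\ge4d-2-2d\ge d.$$
The requests of size at most $z_d$ triggered in $I'$ have total work at most $|I'|+X\le10pX^2/d$.

The late work on this channel is therefore at most the sum of $10pX(I',z_d)^2/d$ over all powers of two $d$ and all $I'\subseteq[0,2T]$ of length at most $9pd$ with endpoints divisible by $d$. A transmission of size $s$ enters (14) only when $d\ge\Lambda s/(8p)$, and then for at most $(9p)^2$ intervals. Summing the geometric series in $d$ bounds the expected late work by $O(p^4T/\Lambda)$.

By Markov's inequality for the number of successes, a request has work below $s_k/\sqrt\Lambda$ with probability at most $1/\sqrt\Lambda$. So the expected late size is $O(p^4T/\sqrt\Lambda)$. Choosing first $\Lambda$ and then $Q$ large enough proves (13).

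**Step 4: Backup.** A light device is *exposed* when its latest unskipped request is a lost one. Let $e_k$ be the larger of $\eta$ and the expected fraction of $[0,T]$ in which device $k$ is exposed.

The latest unskipped request is at most $\tilde A_k+\Delta_k$ old. Hence, with $\theta_k=s_k/(\eta x_k)$, the exposed time is at most
$$\theta_k\cdot\#\{\text{lost requests of }k\}+\theta_k^{-1}\int_0^T(\tilde A_k+\Delta_k).$$
Multiply by $x_k$ and sum over light devices. By (12) and (13), $\sum_{\rm light}x_ke_k=O(\eta)$.

In the backup slots, run an independent stack policy with $B+1$ buffers for the light devices, using the weights $w_ke_k$. Denote its parameters by primes. Then $Z'=\sum x_k\sqrt{e_k}=O(\sqrt\eta)$. Since (5) is monotone in the weights, (7) gives
$$H'_{B+1}\le Z'\sqrt{H_B}=O(\varepsilon^2)H_B.$$

Start this policy after $U$ simulated slots, where $U$ is uniform on $\{1,\dots,T\}$. Updates generated in those slots remain simulated. Let $\hat A_k$ be its age on its own clock, and let $v$ be the index on that clock of the latest backup slot begun by real time $u\le T$.

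The time since the last real backup generation of device $k$, or since time $0$, is at most $p(\hat A_k(v)+1)\le2p\int_v^{v+1}\hat A_k$. Condition on everything in Steps 1–3 and average over $U$. The mean of this time is then at most $\frac{2p}T\mathbb E\int_0^{3T}\hat A_k$.

The *anchors* of device $k$ are time $0$, the issue times of its completed requests, and the generation times of its real backup updates. Let $D_k(u)$ be the time since the last anchor. When the device is not exposed, $D_k\le\tilde A_k+\Delta_k$. By the preceding paragraph and Theorem 2, exposed times contribute at most $60pH'_{B+1}T$ to the expected weighted integral. Thus
$$\mathbb E\int_0^T\sum_{\rm light}w_kD_k\le\mathbb E\int_0^T\sum_{\rm light}w_k\tilde A_k+O(\varepsilon)H_BT.\tag{15}$$

**Step 5: Real transmissions.** A light device transmits its real backup updates. It also transmits a fresh update for each queued request, and discards it if the request becomes late. If the request's term meets the lifetime of one of the device's real backup updates, the device discards the request's update at that point, and the remaining service of the request is simulated.

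Outcomes come from the channel for real transmissions and from coins otherwise, so the joint law used above is unchanged. Each device has at most one open update. The total number of open updates is at most $B+c$, where $c=\lceil1/\delta\rceil+Q+M+1$.

Fix a light device and write $\Delta=\Delta_k$. Its *spans* are the lifetimes of its real backup updates and the terms of those completed requests that meet no such lifetime. Spans are disjoint, and each contains the generation and delivery of a real update.

List the spans that start before $T+\Delta$ as $[\alpha_i,\omega_i)$, $1\le i\le n$. Set $\alpha_0=\omega_0=0$ and $\alpha_{n+1}=\omega_{n+1}=T+\Delta$. Put $\ell_i=\omega_i-\alpha_i$ and $g_i=(\alpha_{i+1}-\Delta-\omega_i)^+$.

Every anchor before $T$ lies in some $[\alpha_i-\Delta,\omega_i]$. Hence $\int_0^TD_k\ge\frac12\sum_ig_i^2$. On $[\omega_i,\omega_{i+1})$ the real age is at most $u-\alpha_i$. Therefore
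$$\int_0^TA_k\le\frac12\sum_{i=0}^n(g_i+\ell_i+\ell_{i+1}+\Delta)^2\le(1+\varepsilon)\int_0^TD_k+O(1/\varepsilon)\sum_{i=0}^n(\ell_i^2+\Delta^2).$$

There are at most $T/\Delta+2$ request spans, each of length $\Delta$. The expected number of backup calls of device $k$ in the first $3T$ slots of the backup clock is at most $3T/s_k+1$. By Theorem 2, each has a real duration with conditional second moment at most $5p^2s_k^2$.

The last sum thus has expectation $O(\Lambda^2s_kT)$ for large $T$. After weighting and summing over light devices, the error is $O(\Lambda^2\delta T/\varepsilon)=O(\varepsilon T)$. For heavy devices, $A_k=\tilde A_k$. By (12) and (15),
$$\mathbb EC([0,T])\le\big(\bar A^*+O(\varepsilon)H_B\big)T.$$

**Step 6: Infinite horizon.** Repeat independent copies of this $T$-slot run. After each run, discard all open updates and deliver one fresh update from every device in turn. The duration of this refresh has a finite second moment and a law that does not depend on $T$.

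Within a run, consider a device's time to first delivery, capped at $T$, and its final local age. The square of each is at most twice the device's local age integral. Both therefore have mean $O(\sqrt T)$, with constants that now depend on the instance.

The nonzero initial ages and the refresh thus add $O(\sqrt T)$ expected cost per cycle, and each cycle lasts at least $T$ slots. Letting $T\to\infty$ completes the proof. ∎
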